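# Functional Sliced Inverse Regression in a Reproducing Kernel Hilbert Space: the Minimax Rate for Every Spectrum with Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Lian (2020) bounded the prediction risk of ridge-regularized functional sliced inverse regression (FSIR) for indices in a reproducing kernel Hilbert space. Their theorem requires fourth moments, a convex eigenvalue sequence, a discrete response, and a penalty computed from the unknown spectrum. We show that for an arbitrary spectrum $\{s_j\}$ the minimax rate is $\rho_n=\min_k(k/n+s_{k+1})$. Under two moments and a small-ball condition, we construct an estimator whose error is of order $\rho_n+\log(1/\delta)/n$ with probability $1-\delta$. It allows any response and needs neither an eigengap nor knowledge of the spectrum. Both terms are optimal even for Gaussian predictors. Under the fourth-moment condition of Wang and Lian and a trace-class kernel, a data-driven spectral cut-off also attains $\rho_n$. Their ridge estimator can miss this rate by a power of $n$, even when all their assumptions hold.

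**Key words and phrases:** Adaptive estimation; Functional data; Heavy tails; Minimax rate; Sliced inverse regression.

## 1. Introduction: the role of moments and eigenvalues in FSIR

Let $X$ be a centered random element of $L_2[0,1]$ with covariance operator $\Gamma$, and let $Y$ be a response. In functional dimension reduction one supposes that
$$Y\perp X\mid(\langle\beta_1,X\rangle,\dots,\langle\beta_M,X\rangle)$$
and estimates the span $\mathcal S_{Y|X}$ of the $\beta_j$. The standard tool is sliced inverse regression (Li, 1991), carried over to functional data by Ferré and Yao (2003).

Building on Cai and Yuan (2012), Wang and Lian (2020) took the $\beta_j$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ with known kernel $K$. The problem is then governed by $Z=K^{1/2}X$ and its covariance
$$T=K^{1/2}\Gamma K^{1/2}=\sum_j s_j\,\psi_j\otimes\psi_j,\qquad s_1\ge s_2\ge\dots>0,$$
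where $(f\otimes g)h=\langle g,h\rangle f$. Write $\xi_j=\langle Z,\psi_j\rangle$. Wang and Lian assumed that $E\|X\|^4<\infty$ and $E\xi_j^4\le cs_j^2$, that $Y$ takes finitely many values, that the nonzero SIR eigenvalues are distinct, and that $s_j=\phi(j)$ for a convex decreasing $\phi$. With $\lambda$ solving $n\lambda=\phi^{-1}(\lambda)$, their Theorem 1 states that a ridge estimator has prediction risk
$$O_p\Big(\lambda+\frac1n\sum_j\frac{s_j^2}{(s_j+\lambda)^2}\Big).\tag{1.1}$$
They went on to assert that (1.1) is $O_p(\lambda)$, and hence minimax.

Later work has kept strong conditions on the predictor. Chen et al. (2023) proved that FSIR based on functional principal components is minimax in $L_2$ loss for a general response, assuming fourth moments and polynomially spaced eigenvalues. Choi et al. (2026) sharpened the rate of nonlinear SIR for bounded kernels with polynomial decay. In the functional linear model, Peng et al. (2024) allowed heavy-tailed errors, but used four moments of $X$ for bounds in probability and a Gaussian $X$ for exponential bounds.

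This article works with the rate
$$\rho_n=\min_{k\ge1}\Big(\frac kn+s_{k+1}\Big),\tag{1.2}$$
which is never of larger order than (1.1) and can be smaller by a power of $n$. We attain it adaptively for every spectrum, with two moments, a small-ball condition, and the optimal dependence on the confidence level. To our knowledge this has not been done for FSIR. Two devices make it possible. A semidefinite program finds a near-optimal approximating subspace without estimating $T$. A convex loss with bounded gradient then recovers all $M$ indices without averaging any product of two unbounded scores.

Several ingredients are borrowed. The quantity (1.2) is classical in the Gaussian sequence model (Donoho et al., 1990). Advantages of spectral cut-off over ridge in linear regression were studied by Dhillon et al. (2013), Dicker et al. (2017) and Kim et al. (2026). That a convex loss yields a direction in $\mathcal S_{Y|X}$ is due to Li and Duan (1989); see also Li et al. (2011) and, for heavy-tailed single-index models, Goldstein et al. (2018). We use the small-ball method of Mendelson (2015) and the median-of-means arguments of Lugosi and Mendelson (2020), Lecué and Lerasle (2020) and Chinot et al. (2020). The semidefinite constraint is a Grothendieck factorization, used for column selection by Tropp (2009).

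Section 2 defines the estimators and Section 3 gives the upper and lower bounds. Section 4 compares them with ridge FSIR, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1 FSIR in a RKHS

Let $\mathcal S^*=K^{-1/2}\mathcal S_{Y|X}$, with $M$ known. Choose $F:\mathbb R^M\to L_2[0,1]$ with range $\mathcal S^*$ and $F^*TF=I$, so that the index vector $U=F^*Z$ has identity covariance. The usual linearity condition says that $E[\langle b,X\rangle\mid U]$ is linear in $U$ for every $b$. Together with conditional independence it gives
$$E[Z\mid U,Y]=TFU.\tag{2.1}$$

We encode the response as $G=g(Y)$, where $g$ is a known map into the unit ball of a separable Hilbert space $\mathbb G$, and we put $\mu=E[U\otimes G]$. Bessel's inequality gives $\|\mu\|_{HS}\le1$, where HS denotes the Hilbert–Schmidt norm.

For a response with $H$ values, let $G\in\mathbb R^H$ be the vector of slice indicators. For any real response, one may take $g(y)=1\{y\le\cdot\}$ in $L_2$ of the standard normal law, as in cumulative slicing (Zhu et al., 2010). In both cases $\mu^*\theta=0$ if and only if $E[\langle\theta,U\rangle\mid Y]=0$. Thus $\mu$ has rank $M$ exactly when $\mathrm{Var}(E[U\mid Y])$ does.

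Put $\|v\|_T=\|T^{1/2}v\|$ for functions and $\|B\|_T=\|T^{1/2}B\|_{HS}$ for operators. For a subspace $\mathcal S$ of dimension at most $M$, the loss is
$$L(\mathcal S)=\sup_{f\in\mathcal S^*,\ \|f\|_T=1}\ \inf_{v\in\mathcal S}\|v-f\|_T^2\ \in[0,1].$$
Here $\|v-f\|_T^2=E^*\langle K^{1/2}v-K^{1/2}f,X^*\rangle^2$ for a new observation $X^*$. So $L$ is the prediction risk of Wang and Lian, taken over the worst standardized index. The corresponding estimate of $\mathcal S_{Y|X}$ is $K^{1/2}\mathcal S$.

### 2.2 FSIR with two moments

Ordinary FSIR amounts to least squares regression of $G$ on $Z$. We replace the quadratic function by
$$\Phi(x)=2\sqrt{4+\|x\|^2},\qquad \Psi(x)=\nabla\Phi(x)=w(\|x\|)\,x,\qquad w(t)=\frac2{\sqrt{4+t^2}},$$
for $x\in\mathbb G$. Then $\|\Psi\|\le2$ and $w(\|x\|)^3I\preceq\nabla^2\Phi(x)\preceq I$. Because $\Phi$ is radial, no direction of $\mathcal S^*$ is lost.

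**Proposition 1.** *Suppose that (2.1) holds, that $\mu$ has rank $M$, and that $E|\langle\theta,U\rangle|\ge\kappa\|\theta\|$ for some $\kappa>0$ and all $\theta$. Then there is $\Theta:\mathbb G\to\mathbb R^M$ with $\|\Theta\|_{HS}\le4/\kappa$ such that $B_0=F\Theta$ satisfies*
$$E[Z\otimes\{\Psi(B_0^*Z)-G\}]=0.\tag{2.2}$$
*Moreover, $\Lambda=E[\Psi(B_0^*Z)\otimes\Psi(B_0^*Z)]$ satisfies $\mu^*\mu\preceq\Lambda\preceq\Theta^*\Theta$. In particular, the range of $B_0$ is $\mathcal S^*$.*

Given $n\ge3$ i.i.d. observations, form three disjoint parts of size $N=\lfloor n/3\rfloor$. Fix an odd integer $m\le N$.

*Step 1.* On the first part, let $\tilde Z_i=Z_i/\max(1,\|Z_i\|)$. For a finite-rank operator $0\preceq P\preceq I$, let $A(P)$ be the $N\times N$ Gram matrix of the vectors $(I-P)\tilde Z_i$. Solve
$$\min_{P,\ t\in\mathbb R^N}\ \frac{\operatorname{tr}P}N+\frac1{N^2}\sum_it_i\qquad\text{subject to }A(P)\preceq\operatorname{diag}(t).\tag{2.3}$$
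Compressing $P$ to the span of the $\tilde Z_i$ increases neither $\operatorname{tr}P$ nor $A(P)$. By Schur complements, (2.3) is therefore a finite semidefinite program. Let $V$ be spanned by the eigenfunctions of an optimal $P$ with eigenvalues above $1/2$.

*Step 2.* From the second part, form $m$ blocks of size $\lfloor N/m\rfloor$. Write $E_l$ for the average over block $l$. For Hilbert–Schmidt operators $B,B':\mathbb G\to V$, put
$$\ell_l(B)=E_l\{\Phi(B^*Z)-\langle G,B^*Z\rangle\},\qquad \mathcal C(B)=\sup_{B'}\ \operatorname{median}_l\{\ell_l(B)-\ell_l(B')\}.$$
Let $\hat B$ be a measurable choice that minimizes $\mathcal C$ to within $1/n$.

*Step 3.* Let $\hat\Lambda$ be the average of $\Psi(\hat B^*Z_i)\otimes\Psi(\hat B^*Z_i)$ over the third part. Let $\hat{\mathcal S}$ be the image under $\hat B$ of the span of the $M$ leading eigenvectors of $\hat\Lambda$.

The integer $m$ only sets the confidence level. For $m=1$, Step 2 is a smooth convex minimization.

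### 2.3 FSIR with a spectral cut-off

When fourth moments exist, a simpler estimator suffices. Let $T_n=n^{-1}\sum_iZ_i\otimes Z_i$ have eigenpairs $(\hat s_j,\hat\psi_j)$, and let $C_n=n^{-1}\sum_iZ_i\otimes G_i$. Define
$$\hat\rho=\min_{k\ge1}\Big(\frac kn+\hat s_{k+1}\Big),\qquad T_n^+=\sum_{j:\,\hat s_j>6\hat\rho}\hat s_j^{-1}\hat\psi_j\otimes\hat\psi_j,\qquad \check B=T_n^+C_n.$$
Let $\check{\mathcal S}$ be the image under $\check B$ of the span of the $M$ leading eigenvectors of $\check\Lambda=C_n^*T_n^+C_n$.

## 3. Convergence rates of the FSIR estimators

We use the following assumptions.

**(B1)** $EX=0$ and $E\|X\|^2<\infty$. The operators $K$ and $\Gamma$ are positive definite, (2.1) holds, and $\|F\|\le R$.

**(B2)** $\mu\mu^*\succeq\alpha I$ for some $\alpha>0$.

**(B3)** For some $\kappa>0$, $E|\langle b,X\rangle|\ge\kappa(E\langle b,X\rangle^2)^{1/2}$ for all $b\in\mathcal H_K$.

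**(B3′)** $E\xi_j^4\le c_4s_j^2$ for all $j$, and $K$ has finite trace.

In (B1), $R$ bounds the RKHS norm of every index function whose index has unit variance. Assumption (B2) is the usual coverage condition, and it permits tied eigenvalues.

Only one of (B3) and (B3′) is needed. The small-ball condition (B3) involves no moment beyond the second. It holds for every scale mixture $X=\sigma X_0$, with $X_0$ Gaussian and $\sigma>0$ independent and square integrable. Such mixtures also satisfy the linearity condition. By Hölder's inequality, (B3) also follows from the kurtosis condition of Cai and Yuan (2012). Assumption (B3′) is the score condition of Wang and Lian, together with a trace condition that every bounded kernel satisfies.

**Theorem 1.** *Assume (B1)–(B3). There is a constant $C$, depending only on $\kappa$, $\alpha$, $R$ and an upper bound on $\operatorname{tr}T$, such that for all $n\ge3$, all odd $m\le N$ and all $a\ge1$,*
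$$P\Big\{L(\hat{\mathcal S})>Ca\Big(\rho_n+\frac mn\Big)\Big\}\le4a^{-m/32}.$$
*In particular, $m=1$ gives $L(\hat{\mathcal S})=O_p(\rho_n)$. If $m\le N$ is the least odd integer not below $\log(4/\delta)$, then with probability at least $1-\delta$, and with a larger $C$,*
$$L(\hat{\mathcal S})\le C\Big(\rho_n+\frac{\log(1/\delta)}n\Big).$$

**Theorem 2.** *Assume (B1), (B2) and (B3′). Then $L(\check{\mathcal S})=O_p(\rho_n)$, uniformly over models with given $K,\Gamma,R,\alpha,c_4$.*

*Suppose further that $Y$ takes finitely many values and that $T^{-1}\mathrm{Var}(E[Z\mid Y])$ has $M$ distinct nonzero eigenvalues, with eigenfunctions $f_j$. Let $\check f_j$ be the leading eigenfunctions of $T_n^+\widehat{\mathrm{Var}}(E[Z\mid Y])$, where $\widehat{\mathrm{Var}}$ is the usual slicing estimator. Normalize by $\langle f_j,Tf_j\rangle=\langle\check f_j,T_n\check f_j\rangle=1$. Then*
$$\min_{c_j=\pm1}\|c_j\check f_j-f_j\|_T^2=O_p(\rho_n),\qquad j=1,\dots,M.$$

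Here the arbitrary scale of an index is fixed by its variance, whereas Wang and Lian fix it by the RKHS norm.

To compare rates, let $0<\lambda\le s_1$ and take $k=\#\{j:s_j\ge\lambda\}$ in (1.2). This gives
$$\rho_n\le\lambda+\frac4n\sum_j\frac{s_j^2}{(s_j+\lambda)^2},$$
so $\rho_n$ is at most of the order (1.1) for every such penalty.

Next let $s_j=\phi(j)$, and let $\lambda_*$ solve $n\lambda=\phi^{-1}(\lambda)$. Taking $k=\lceil n\lambda_*\rceil$ gives the upper bound in
$$\lambda_*-1/n\le\rho_n\le2\lambda_*+1/n.\tag{3.1}$$
The lower bound holds because, for every $k$, either $k+1>n\lambda_*$ or $s_{k+1}\ge\lambda_*$. Thus our estimators attain the rate announced by Wang and Lian. For polynomial or exponential decay, (1.1) has this order too, and the gain lies in the assumptions, the tail bound and adaptivity. Section 4 shows that in general the gain is also in the rate.

Some condition such as (B3) or (B3′) is needed when $\Gamma$ is unknown. Take independent scores with $\xi_1$ Gaussian, let $Y=\operatorname{sign}\xi_1$, and let $\xi_2$ have variance $s_2$ but vanish with probability $1-n^{-2}$. The predictors $Z$ and $Z-\xi_2\psi_1$ have index directions $\psi_1$ and $\psi_1+\psi_2$. Both satisfy (B1) and (B2) with constants free of $n$. Yet their samples coincide with probability at least $1-1/n$, which rules out uniform consistency.

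For the lower bound, fix positive definite $K$ and $\Gamma$, and fix $M$. Let $\mathcal P$ consist of the models in which $X$ is Gaussian with covariance $\Gamma$, $\|F\|^2\le2/s_{M+1}$, and $Y=(\operatorname{sign}(U_j+\epsilon_j))_{j\le M}$ with independent standard normal errors. With slice indicators, these models satisfy (B1)–(B3) with $\alpha=2^{-M}/\pi$ and $\kappa=\sqrt{2/\pi}$. They also have $E\xi_j^4=3s_j^2$.

**Theorem 3.** *There is $c>0$, depending only on $M$ and $s_{M+1}$, such that for all $n$ and $0<\delta\le1/8$,*
$$\inf_{\mathcal S}\ \sup_{\mathcal P}\ P\Big\{L(\mathcal S)\ge c\min\Big(1,\ \rho_n+\frac{\log(1/\delta)}n\Big)\Big\}\ge\delta.$$
*The infimum is over all estimators, including those that know $\Gamma$ and the link.*

Under (B3), heavy tails and an unknown covariance therefore cost only a constant factor.

## 4. Comparison with ridge FSIR

Let $M=1$ and $Y=\pm1$, with $P(Y=1\mid X)=\frac12+\frac14\operatorname{sign}\langle f,Z\rangle$. Let $K=\Gamma$ be diagonal in the cosine basis with eigenvalues $\gamma(j)$, so that $s_j=\gamma(j)^2$. With two slices, the estimator of Wang and Lian is the line $\mathcal S_\lambda$ spanned by
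$$\hat f=(\bar T_n+\lambda I)^{-1}\,\frac1n\sum_iY_i(Z_i-\bar Z),$$
where $\bar T_n$ is the centered sample covariance of $Z$.

**Proposition 2.** *In each case below there is a fixed $f$ such that, for every deterministic sequence $\lambda\in[1/n,1]$, the stated lower bound holds for large $n$ with probability bounded away from zero.*

*(a) Let $X$ be Gaussian and*
$$\gamma(x)=\sum_{l\ge1}2^{-l}J_l^{-1}e^{-x/J_l},\qquad J_1=2,\quad J_{l+1}=2^{J_l}.$$
*Along $n=J_l^2$ we have $\rho_n=O(n^{-1}\log^2n)$, whereas $L(\mathcal S_\lambda)\ge n^{-5/6-o(1)}$. For $\lambda=\lambda_*$, we have $L(\mathcal S_\lambda)\ge n^{-1/2-o(1)}$.*

*(b) Let $\gamma(x)=e^{-x/2}$. Let $X=\sigma X_0$ be the $t$ process with $\sigma^2=(\nu-2)/\chi^2_\nu$ and $2<\nu<4$. Then $\rho_n\asymp n^{-1}\log n$, whereas $L(\mathcal S_\lambda)\ge cn^{-2+4/\nu}$.*

In (a), $\phi=\gamma^2$ is convex and decreasing, and all the assumptions of Wang and Lian hold. Since $L$ is scale free, a lower bound on $L$ also bounds their risk from below. Hence their conclusion that the risk is $O_p(\lambda_*)$ fails in general. Their argument uses $\sum_{j>J}s_j\le(J+2)s_{J+1}$, which does not follow from convexity. Both of our estimators have error $O_p(n^{-1}\log^2n)$ along this sequence.

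In (b), the exponent for ridge FSIR tends to zero as $\nu\downarrow2$. Theorem 1 gives $O_p(n^{-1}\log n)$ for every $\nu>2$.

## 5. Conclusion

For every pair of positive definite kernels, the minimax prediction rate of FSIR in a RKHS is $\rho_n$. It can be reached without knowing the spectrum, with two moments and a small-ball condition, and with the same dependence on the confidence level as in a Gaussian model.

Three questions remain. We have not optimized the constants in $\kappa$ and $\alpha$. We use different estimators under (B3) and (B3′), and a single procedure for both would be preferable. Finally, Step 2 need not be convex when $m>1$, and we do not claim an efficient algorithm for that case.

## Appendix: Proofs

Let $k_n$ attain the minimum in (1.2), and let $\Pi$ project onto $\psi_1,\dots,\psi_{k_n}$. Write $P_V$ for the projection onto $V$. Note that $\rho_n\ge1/n$, $\rho_n\to0$ and $N\ge n/5$. The symmetrization, contraction and bounded differences inequalities are used as in Boucheron et al. (2013).

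### A.1 Proof of Proposition 1

Let $J(\Theta)=E\{\Phi(\Theta^*U)-\langle G,\Theta^*U\rangle\}$, and let $\{e_h\}$ be an orthonormal basis of $\mathbb G$. Since $\Phi(x)\ge2\|x\|$ and $\|G\|\le1$, Minkowski's inequality gives
$$J(\Theta)\ge E\|\Theta^*U\|\ge\Big\{\sum_h\big(E|\langle\Theta e_h,U\rangle|\big)^2\Big\}^{1/2}\ge\kappa\|\Theta\|_{HS}.$$
So $J$ is convex, continuous and coercive, and it has a minimizer $\Theta$. As $J(0)=4$, we have $\|\Theta\|_{HS}\le4/\kappa$.

Since $\Psi$ is bounded, we may differentiate under the expectation to get $E[U\otimes\Psi(\Theta^*U)]=\mu$. Conditioning on $(U,Y)$ and using (2.1) yields (2.2). For $e\in\mathbb G$, Bessel's inequality and $w\le1$ give
$$\|\mu e\|^2=\|E[U\langle\Psi(\Theta^*U),e\rangle]\|^2\le\langle e,\Lambda e\rangle\le E\langle\Theta e,U\rangle^2=\|\Theta e\|^2.\qquad\square$$

### A.2 Three lemmas

If $\|v\|_T=1$, then (B3) and the Cauchy–Schwarz inequality give $\kappa\le\kappa/2+P(|\langle v,Z\rangle|\ge\kappa/2)^{1/2}$. Hence, for every event $\mathcal A$ with $P(\mathcal A^c)\le\kappa^2/8$,
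$$P\big(\{|\langle v,Z\rangle|\ge\kappa/2\}\cap\mathcal A\big)\ge\kappa^2/8.\tag{A.1}$$

**Lemma 1.** *Assume (B1) and (B3). For $x\ge1$, with probability at least $1-e^{-2x^2}$,*
$$\frac{\dim V}N+\|T^{1/2}(I-P_V)\|^2\le C\Big(\rho_n+\frac{x^2}n\Big),$$
*where $C$ depends only on $\kappa$ and a bound on $\operatorname{tr}T$.*

*Proof.* Apply (A.1) with $\mathcal A=\{\|Z\|^2\le8\operatorname{tr}T/\kappa^2\}$. This gives $c>0$ such that
$$c\|v\|_T\le E|\langle v,\tilde Z\rangle|\le\|v\|_T\quad\text{for all }v.\tag{A.2}$$
Put
$$|v|_1=\frac1N\sum_i|\langle v,\tilde Z_i\rangle|,\qquad \eta=\sup_{\|v\|\le1}\big||v|_1-E|\langle v,\tilde Z\rangle|\big|.$$
Since $\|\tilde Z\|\le1$, symmetrization and contraction give $E\eta\le4/\sqrt N$. By bounded differences, $\eta\le5x/\sqrt N$ with probability at least $1-e^{-2x^2}$.

For every $P$,
$$N^{-2}\max_{z\in\{\pm1\}^N}z^\top A(P)z=\sup_{\|u\|\le1}|(I-P)u|_1^2.\tag{A.3}$$
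The $\pi/2$ theorem of Nesterov (1998), combined with semidefinite duality, states that every positive semidefinite matrix $A$ satisfies
$$\max_{z\in\{\pm1\}^N}z^\top Az\le\min\Big\{\sum_it_i:A\preceq\operatorname{diag}(t)\Big\}\le\frac\pi2\max_{z\in\{\pm1\}^N}z^\top Az.\tag{A.4}$$
For $P=\Pi$, (A.2) bounds (A.3) by $(\sqrt{s_{k_n+1}}+\eta)^2$. So the optimal value $W$ of (2.3) is at most $5\rho_n+\pi\eta^2$.

Now let $P$ be optimal. Then $\dim V\le2\operatorname{tr}P\le2NW$. A unit vector $v\perp V$ can be written as $(I-P)u$ with $\|u\|\le2$. By (A.3) and the first inequality in (A.4), $|v|_1\le2\sqrt W$. Then (A.2) gives $\|v\|_T\le(2\sqrt W+\eta)/c$. $\square$

The next lemma is a version of the standard median-of-means bound, stated for the blocks of Step 2.

**Lemma 2.** *Let $\zeta_i$ be i.i.d. in a separable Hilbert space. Suppose that $E\|\zeta\|^2\le k\sigma^2$ and that $E\langle v,\zeta\rangle^2\le\sigma^2$ for $\|v\|\le1$. Let $h$ be 1-Lipschitz with $h(0)=0$, and put $D_l(v)=(E_l-E)h(\langle v,\zeta\rangle)$. Fix $t>0$. Outside an event of probability at most*
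$$\Big(\frac{131\,\sigma}t\sqrt{\frac{k+m}N}\Big)^{m/8},$$
*every $v$ with $\|v\|\le1$ has $|D_l(v)|>t$ on fewer than $m/8$ blocks.*

*Proof.* Let $b=\lfloor N/m\rfloor$, so that $mb\ge N/2$. Put
$$S=\sup_{\|v\|\le1}\sum_l\min(|D_l(v)|/t,1).$$
For fixed $v$, each summand has mean at most $\sigma/(t\sqrt b)$. Symmetrize and contract, first over blocks and then over observations. With Rademacher signs $\epsilon_i$, this gives
$$ES\le\frac{m\sigma}{t\sqrt b}+\frac4{tb}E\Big\|\sum_{i\le mb}\epsilon_i\zeta_i\Big\|\le\frac{m\sigma(\sqrt m+4\sqrt k)}{t\sqrt{mb}}\le\frac{6m\sigma}t\sqrt{\frac{k+m}N}.$$
A supremum of sums of independent $[0,1]$-valued terms is self-bounding. Hence $\log Ee^{\theta S}\le(e^\theta-1)ES$ for $\theta\ge0$ (Boucheron et al., 2013, Theorem 6.12). It follows that $P(S\ge y)\le(e\,ES/y)^y$ for $y>0$. Take $y=m/8$. $\square$

**Lemma 3.** *Assume (B2). Let $\Theta:\mathbb G\to\mathbb R^M$ and $\Lambda$ satisfy $\mu^*\mu\preceq\Lambda\preceq\Theta^*\Theta$. Let $\Lambda'\succeq0$ have finite rank, with $\|\Lambda'-\Lambda\|\le\alpha/4$, and let $\mathbb G'$ be spanned by its $M$ leading eigenvectors. Then, for every $B$,*
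$$L(B\mathbb G')\le2\|B-F\Theta\|_T^2/\alpha.$$

*Proof.* By Weyl's inequality, the $M$th eigenvalue of $\Lambda'$ is at least $3\alpha/4$. So every unit $e\in\mathbb G'$ satisfies $\|\Theta e\|^2\ge\langle e,\Lambda e\rangle\ge\alpha/2$. Thus $\Theta$ maps $\mathbb G'$ onto $\mathbb R^M$. Each $f\in\mathcal S^*$ with $\|f\|_T=1$ then equals $F\Theta e$ for some $e\in\mathbb G'$ with $\|e\|^2\le2/\alpha$. Approximate $f$ by $Be$. $\square$

### A.3 Proof of Theorem 1

Set
$$A_0=15/\kappa^2,\qquad c_0=\kappa^4/128,\qquad c_1=c_0\,\{w(A_0+1)\}^3/2,\qquad r^2=C_0a(\rho_n+m/n).$$
The constant $C_0$ will be taken large, depending only on the quantities allowed in the theorem. Since $L\le1$, we may assume that $r\le\alpha/36$. In particular, $r\le1$.

Apply Lemma 1 with $x^2=m\sqrt a$. With probability at least $1-e^{-2m\sqrt a}$,
$$\frac{\dim V+m}N+\|T^{1/2}(I-P_V)\|^2\le\varepsilon^2r^2,\qquad \varepsilon=(C_1/C_0)^{1/2}a^{-1/4},\tag{A.5}$$
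where $C_1$ does not depend on $C_0$. Condition on a first subsample satisfying (A.5), and put $B_V=P_VB_0$. For large $C_0$,
$$\|B_V-B_0\|_T\le4R\varepsilon r/\kappa\le c_1r/8,\qquad \|B_V\|_T\le5/\kappa.$$

We first show that $\|\hat B-B_V\|_T<r$ with high probability. This is trivial if $V=\{0\}$. Otherwise let $T_V$ be the compression of $T$ to $V$, and let $Z_V=T_V^{-1/2}P_VZ$, which has identity covariance on $V$. Below, $\Delta$ ranges over Hilbert–Schmidt operators from $\mathbb G$ to $V$.

*The linear term.* Put $Q=\Psi(B_V^*Z)-G$, so that $\|Q\|\le3$. By (2.2) and the Lipschitz property of $\Psi$,
$$|E\langle Q,\Delta^*Z\rangle|\le\|B_V-B_0\|_T\|\Delta\|_T\le c_1r\|\Delta\|_T/8.$$
Apply Lemma 2 with $\zeta=Z_V\otimes Q$, $v=T_V^{1/2}\Delta/r$, $h(y)=y$, $\sigma=3$, $k=\dim V$ and $t=c_1r/8$. By (A.5), the exceptional probability is at most $a^{-m/32}$ for large $C_0$. Outside that event, every $\Delta$ with $\|\Delta\|_T\le r$ satisfies
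$$|E_l\langle Q,\Delta^*Z\rangle|\le c_1r^2/4\quad\text{on at least }7m/8\text{ blocks}.\tag{A.6}$$

*The remainder.* Let $\mathcal A=\{\|B_V^*Z\|\le A_0\}$. Markov's inequality gives $P(\mathcal A^c)\le\kappa^2/9$. For $v\in V$ with $\|v\|_T=1$, put $q_v=\min(\langle v,Z\rangle^2,1)1_{\mathcal A}$. By (A.1), $Eq_v\ge4c_0$.

Apply Lemma 2 with $\zeta=Z_V1_{\mathcal A}$, $h(y)=\min(y^2,1)/2$, $\sigma=1$ and $t=c_0$. Outside a second event of probability at most $a^{-m/32}$, every such $v$ has $E_lq_v\ge2c_0$ on at least $7m/8$ blocks.

Let $\|\Delta\|_T=r$. Write $\Delta e_h=r\sqrt{\omega_h}\,v_h$, where $v_h\in V$, $\|v_h\|_T=1$ and $\sum_h\omega_h=1$. For $\|x\|\le A_0$, the Hessian bound and monotonicity of the Taylor remainder along rays give
$$\Phi(x+y)-\Phi(x)-\langle\Psi(x),y\rangle\ge\tfrac12\{w(A_0+1)\}^3\min(\|y\|^2,r^2).$$
We have $\|\Delta^*Z\|^2=r^2\sum_h\omega_h\langle v_h,Z\rangle^2$, and $\min(\cdot,1)$ is concave. Therefore
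$$\ell_l(B_V+\Delta)-\ell_l(B_V)-E_l\langle Q,\Delta^*Z\rangle\ge\frac{c_1r^2}{c_0}\sum_h\omega_hE_lq_{v_h}.\tag{A.7}$$
The numbers $b_l=\sum_h\omega_h1\{E_lq_{v_h}<2c_0\}$ sum to at most $m/8$. Thus $b_l<1/2$ on at least $3m/4$ blocks, and on those blocks the right side of (A.7) is at least $c_1r^2$.

*Localization.* By (A.6) and (A.7), every $\Delta$ with $\|\Delta\|_T=r$ satisfies
$$\ell_l(B_V+\Delta)-\ell_l(B_V)\ge3c_1r^2/4$$
on at least $5m/8$ blocks. By convexity the same is true whenever $\|\Delta\|_T\ge r$. When $\|\Delta\|_T\le r$, convexity and (A.6) bound the difference below by $-c_1r^2/4$ on a majority of blocks.

Consequently $\mathcal C(B_V)\le c_1r^2/4$, while $\mathcal C(B)\ge3c_1r^2/4$ whenever $\|B-B_V\|_T\ge r$. For large $C_0$ the gap exceeds $1/n$. Hence $\|\hat B-B_V\|_T<r$ and $\|\hat B-B_0\|_T\le2r$.

*The subspace.* Condition also on the second subsample. The map $x\mapsto\Psi(x)\otimes\Psi(x)$ is 4-Lipschitz and bounded by 4 in Hilbert–Schmidt norm. Thus $\|E\hat\Lambda-\Lambda\|\le8r$ and $E\|\hat\Lambda-E\hat\Lambda\|_{HS}\le4/\sqrt N$. By bounded differences, with probability at least $1-e^{-2m\sqrt a}$,
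$$\|\hat\Lambda-E\hat\Lambda\|_{HS}\le12\,(m\sqrt a/N)^{1/2}\le r.$$
Then $\|\hat\Lambda-\Lambda\|\le9r\le\alpha/4$, and Lemma 3 gives $L(\hat{\mathcal S})\le8r^2/\alpha$.

The exceptional probabilities sum to at most $2e^{-2m\sqrt a}+2a^{-m/32}\le4a^{-m/32}$. The last assertion of the theorem follows on taking $a=e^{32}$. $\square$

### A.4 Proof of Theorem 2

Write $\rho=\rho_n$, $D=T+\rho I$, $d=\operatorname{tr}(TD^{-1})$ and $\Pi^\perp=I-\Pi$. The $\sqrt{s_j}$ are the singular values of $\Gamma^{1/2}K^{1/2}$, a product of Hilbert–Schmidt operators, so they are summable. Since $\rho\ge1/n$,
$$\frac d{\sqrt n}\le\sum_j\min(n^{-1/2},\sqrt{s_j})\to0.\tag{A.8}$$

Let $B_1=F\mu$. Then $\|B_1\|_{HS}\le R$, and $EC_n=TB_1$ by (2.1). Define the centered operators
$$\mathcal E=D^{-1/2}(T_n-T)D^{-1/2},\qquad \eta=D^{-1/2}(C_n-T_nB_1).$$
By (B3′) and the Cauchy–Schwarz inequality, $E\xi_j^2\xi_l^2\le c_4s_js_l$. Hence $E\|Z\|^4\le c_4(\operatorname{tr}T)^2$ and $E[\xi_j^2\|G-B_1^*Z\|^2]\le Cs_j$. Summing over coordinates gives
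$$E\|\mathcal E\|_{HS}^2\le\frac{Cd^2}n,\quad E\|\mathcal E\Pi\|_{HS}^2\le\frac{Ck_nd}n,\quad E\|\Pi\eta\|_{HS}^2\le\frac{Ck_n}n,\quad E\|\eta\|_{HS}^2\le\frac{Cd}n.\tag{A.9}$$

We work on the event $\|\mathcal E\|\le1/4$, whose probability tends to one. There,
$$\tfrac34T-\tfrac14\rho I\preceq T_n\preceq\tfrac54T+\tfrac14\rho I.$$
It follows that
$$3\rho\le6\hat\rho\le9\rho,\qquad \|\Pi^\perp T_n\Pi^\perp\|\le\tfrac32\rho,\qquad D\preceq\tfrac43(T_n+\rho I).$$
In particular, $Q=D^{1/2}(T_n^+)^{1/2}$ has norm at most $4/3$.

The main point is that $Q$ has little mass outside the range of $\Pi$. Every retained eigenpair has $\hat s_j>3\rho$ and satisfies
$$(\hat s_jI-\Pi^\perp T_n\Pi^\perp)\,\Pi^\perp\hat\psi_j=\Pi^\perp D^{1/2}\mathcal E\,\Pi D^{1/2}\hat\psi_j.$$
The operator in parentheses has an inverse of norm at most $2/\hat s_j$, and $\|\Pi^\perp D^{1/2}\|^2\le2\rho$. Hence
$$\|\Pi^\perp Q\hat\psi_j\|\le\frac{4\rho}{\hat s_j}\|\mathcal E\Pi Q\hat\psi_j\|.$$
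Squaring and summing over $j$ gives $\|\Pi^\perp Q\|_{HS}\le2\|\mathcal E\Pi\|_{HS}$.

Now decompose
$$D^{1/2}(\check B-B_1)=-D^{1/2}(I-T_n^+T_n)B_1+QQ^*\eta.$$
The first term has squared Hilbert–Schmidt norm at most $40\rho R^2/3$. By (A.8) and (A.9), the second has Hilbert–Schmidt norm at most
$$C\big(\|\Pi\eta\|_{HS}+\|\mathcal E\Pi\|_{HS}\|\eta\|_{HS}\big)=O_p\big\{\sqrt{k_n/n}\,(1+d/\sqrt n)\big\}=O_p(\sqrt\rho).$$
Thus $\|\check B-B_1\|_T=O_p(\sqrt\rho)$ and $\|\check B\|_{HS}=O_p(1)$.

Since $\|C_n-TB_1\|_{HS}=O_p(n^{-1/2})$, we also have
$$\check\Lambda-\mu^*\mu=(C_n-TB_1)^*\check B+B_1^*T(\check B-B_1)=O_p(\sqrt\rho).$$
Lemma 3 with $\Theta=\mu$ proves the first assertion. All the bounds used are uniform over the stated class.

For the second assertion, use slice indicators. Let $\Omega=\operatorname{diag}(p_h^{-1/2})$, where the $p_h$ are the slice probabilities, and let $\hat\Omega$ be its sample version. Then
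$$\mathrm{Var}(E[Z\mid Y])=TB_1\Omega^2B_1^*T,\qquad \widehat{\mathrm{Var}}(E[Z\mid Y])=C_n\hat\Omega^2C_n^*.$$
Let $(\alpha_j,u_j)$ and $(\check\alpha_j,\check u_j)$ be the leading eigenpairs of the symmetric matrices $\Omega\mu^*\mu\Omega$ and $\hat\Omega\check\Lambda\hat\Omega$. Direct substitution shows that, up to sign,
$$f_j=\alpha_j^{-1/2}B_1\Omega u_j,\qquad \check f_j=\check\alpha_j^{-1/2}\check B\hat\Omega\check u_j.$$
The two matrices differ by $O_p(\sqrt\rho)$, and the $\alpha_j$ are simple and positive. So their eigenpairs differ by $O_p(\sqrt\rho)$, up to sign. The bound on $\|\check B-B_1\|_T$ completes the proof. $\square$

### A.5 Proof of Theorem 3

We use the standard testing bounds in Tsybakov (2009, Chapter 2). Let $z_j=\xi_j/\sqrt{s_j}$. For a unit vector $\theta\in\mathbb R^k$ and $0<t^2\le s_{M+k}/(2s_{M+1})$, take
$$U_j=z_j\quad(j<M),\qquad U_M=\sqrt{1-t^2}\,z_M+t\sum_{j\le k}\theta_jz_{M+j}.$$
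The corresponding $F$ has orthogonal columns, and $\|F\|^2\le1/s_M+t^2/s_{M+k}\le2/s_{M+1}$. So the model lies in $\mathcal P$.

Taking signs cannot increase the Kullback–Leibler divergence. The divergence between the samples for $\theta$ and $\theta'$ is therefore at most $nt^2\|\theta-\theta'\|^2/2\le2nt^2$.

An estimate of dimension below $M$ has loss one. On $M$-dimensional subspaces, $\sqrt L$ is the sine of the largest principal angle for $\|\cdot\|_T$, which is a metric. The spaces for $\theta$ and $\theta'$ have one possibly nonzero angle, with cosine $1-t^2\|\theta-\theta'\|^2/2\ge0$. Their distance is thus at least $t\|\theta-\theta'\|/\sqrt2$.

First take $k=1$, $\theta=\pm1$ and $t^2=\frac12\min\{1,n^{-1}\log(1/(4\delta))\}$. Every test between the two models errs with probability at least $e^{-2nt^2}/4\ge\delta$ under one of them. This gives the lower bound $c\min\{1,\log(1/\delta)/n\}$.

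Next let $J$ be the largest $j$ with $s_j\ge j/n$, or zero if there is none. Then $\rho_n\le2(J+1)/n$. If $J\le2M+64$, the first bound already proves the theorem.

Otherwise take $k=J-M$ and $t^2=c'J/n$, with $c'\le1/(2s_{M+1})$. The Varshamov–Gilbert lemma gives at least $2^{k/8}$ vectors in $\{\pm k^{-1/2}\}^k$ with pairwise squared distances at least $1/2$. The divergences are at most $4c'k$. For small $c'$, Fano's inequality gives $L\ge t^2/16\ge c\rho_n$ with probability at least $1/2$ under one of these models. The larger of the two lower bounds proves the theorem. $\square$

### A.6 Proof of Proposition 2

*A common expansion.* Put
$$D=T+\lambda I,\qquad d_1=\operatorname{tr}(TD^{-1}),\qquad d_2=\operatorname{tr}(T^2D^{-2}).$$
By (2.1), $E[YZ]=a_0Tf$ for some $a_0>0$. Let $f_\lambda=D^{-1}E[YZ]$, so that $\|f_\lambda\|_T\le1/2$. Let $\upsilon$ be the average of the vectors $(Y_i-\langle f_\lambda,Z_i\rangle)Z_i$ minus its expectation. Define
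$$A=T^{1/2}D^{-1/2},\qquad \mathcal E=D^{-1/2}(\bar T_n-T)D^{-1/2},\qquad \eta=D^{-1/2}\{\upsilon-(\bar Y-\langle f_\lambda,\bar Z\rangle)\bar Z\}.$$
The normal equations give
$$T^{1/2}(\hat f-f_\lambda)=A\eta-A\mathcal E(I+\mathcal E)^{-1}\eta.$$

Take $p=2$ in case (a) and $1<p<\nu/2$ in case (b), and put $e_n=n^{1/p-1}$. Independent centered Hilbert-space variables satisfy $E\|\sum_iW_i\|^p\le C\sum_iE\|W_i\|^p$. Together with the equivalence of Gaussian moments, and $E\sigma^{2p}<\infty$ in case (b), this gives
$$\|\mathcal E\|_{HS}=O_p(e_nd_1),\qquad \|A\mathcal E\|_{HS}=O_p(e_n\sqrt{d_1d_2}),\qquad \|\eta\|=O_p(e_n\sqrt{d_1}).$$
As $EY=0$, centering contributes $O_p(\sqrt{d_2}/n)$ to $A\eta$. Moreover $e_nd_1\to0$, by the argument for (A.8) in case (a) and because $d_1=O(\log n)$ in case (b). Therefore
$$T^{1/2}\hat f=T^{1/2}f_\lambda+T^{1/2}D^{-1}\upsilon+O_p(e_n^2d_1\sqrt{d_2}).\tag{A.10}$$
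With probability tending to one, $\|\hat f\|_T\le1$. On that event $L(\mathcal S_\lambda)\ge\|P^\perp T^{1/2}\hat f\|^2$, where $P^\perp$ projects onto the orthogonal complement of $T^{1/2}f$.

*Case (a).* We have $s_{j+1}\ge s_j/e$. So for each $i\ge0$ there is an index $j_i$ with $e^{-i-1}s_1<s_{j_i}\le e^{-i}s_1$, and we take $j_0=1$. Let
$$f=\sum_{i\ge0}\frac{\psi_{j_i}}{i+1},\qquad b=P^\perp T^{1/2}f_\lambda,\qquad \omega=P^\perp T^{1/2}D^{-1}\upsilon.$$

Since $\mathrm{Var}(Y\mid Z)=3/4$, the covariance of $\upsilon$ dominates $3T/(4n)$. Hence
$$E\|\omega\|^2\ge\frac3{4n}\sum_{j\ge2}\frac{s_j^2}{(s_j+\lambda)^2}\ge\frac{cd_2}n.$$
Gaussian moment bounds give $E\|\omega\|^4\le Cd_2^2/n^2$. The remainder in (A.10) is $o_p(\sqrt{d_2/n})$. The Paley–Zygmund inequality, applied to $\|b+\omega\|^2$, now shows that
$$L(\mathcal S_\lambda)\ge c\,(\|b\|^2+d_2/n)$$
with probability bounded away from zero.

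Let $\tau_i=s_{j_i}/(s_{j_i}+\lambda)$. Then
$$\|b\|^2=a_0^2\min_{t\in\mathbb R}\sum_{i\ge0}\frac{s_{j_i}(\tau_i-t)^2}{(i+1)^2}.$$
Take the least $i\ge1$ with $e^{-i}s_1\le\lambda$. For this $i$ we have $i=O(\log n)$, $s_{j_i}\ge c\lambda$, and
$$\tau_0-\tau_i=\frac\lambda{s_{j_i}+\lambda}\cdot\frac{s_1-s_{j_i}}{s_1+\lambda}\ge c.$$
Keeping only the terms $0$ and $i$ gives $\|b\|^2\ge c\lambda/\log^2n$.

For $n=J_l^2$ and $j\le J_l$, we have $s_j\ge4^{-l}e^{-2}/n$, where $4^l=n^{o(1)}$. As $\lambda\ge1/n$, it follows that $d_2\ge n^{-3/2-o(1)}\lambda^{-2}$. Thus, with probability bounded away from zero,
$$L(\mathcal S_\lambda)\ge n^{-o(1)}\big(\lambda+n^{-5/2}\lambda^{-2}\big)\ge n^{-5/6-o(1)}.\tag{A.11}$$

On the other hand, $k=\lceil J_{l-1}\log n\rceil=O(\log^2n)$ satisfies $\gamma(k)\le e^{-k/J_{l-1}}+J_l^{-1}\le2n^{-1/2}$. Hence $\rho_n=O(n^{-1}\log^2n)$. By (3.1), $\lambda_*=O(n^{-1}\log^2n)$. Also $n\lambda_*\to\infty$, because $\phi$ is positive. The first inequality in (A.11) then gives $L(\mathcal S_{\lambda_*})\ge n^{-1/2-o(1)}$.

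*Case (b).* Since $s_j=e^{-j}$, we have $\rho_n\asymp n^{-1}\log n$. Take $f=\psi_1$. Then $f_\lambda=a_\lambda\psi_1$, with $a_\lambda$ bounded away from zero. The $\psi_2$ coordinate of the first two terms on the right of (A.10) is
$$\frac{\sqrt{s_2}}{s_2+\lambda}\cdot\frac1n\sum_iW_i,\qquad W_i=\xi_{i2}(Y_i-a_\lambda\xi_{i1}).$$
The $W_i$ are independent and symmetric. If the first two standardized Gaussian scores exceed one in absolute value and $\sigma^2>Cx$, then $|W_i|>x$ for large $x$. So $P(|W_i|>x)\ge cx^{-\nu/2}$ for large $x$. Lévy's inequality gives
$$P\Big(\Big|\sum_iW_i\Big|>n^{2/\nu}\Big)\ge\frac12P\Big(\max_i|W_i|>n^{2/\nu}\Big)\ge c.$$
For $p$ close enough to $\nu/2$, the remainder in (A.10) is $o_p(n^{2/\nu-1})$. Hence $L(\mathcal S_\lambda)\ge cn^{-2+4/\nu}$ with probability bounded away from zero. $\square$
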